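# Complexity of underdamped Langevin dynamics with rough forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately underdamped Langevin dynamics can be simulated pathwise from $N$ gradient queries when the force is not Lipschitz. The force is a linear restoring term plus a bounded gradient field with a given modulus of continuity. The time horizon is fixed, the algorithm may use the entire Brownian path, and the error is the $L^2$ error of the final position and velocity. For Hölder exponents $\alpha\in(1/2,1]$, the minimax error is of order $N^{-1/2}\min\{1,\sqrt d/N\}^{\alpha}$, uniformly in $N$ and the dimension $d$. For $\alpha=1/2$ and fixed $d\ge2$, it is $N^{-1}\exp(\Theta((\log N)^{2/5}))$. For the modulus $r^{1/2}\log^\beta(1/r)$ and $d\ge2$, it tends to zero if and only if $\beta\le1$. Beyond this point, and in particular for every $\alpha<1/2$ when $d\geq 2$, no number of queries brings the worst-case error below a positive constant. In dimensions $d\ge2$, the same condition $\beta\le 1$ decides whether pathwise uniqueness holds for all such forces.

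## 1. Introduction

Cao, Lu and Wang [2] proved that, for strongly convex potentials with Lipschitz gradient, the optimal strong error for underdamped Langevin dynamics is of order $\sqrt d\,N^{-3/2}$. The randomized midpoint method of Shen and Lee [17] attains it. The power of $N$ is that of randomized quadrature for a Lipschitz function of one variable. In their setting, therefore, simulating the dynamics is as hard as integrating the force along a known path.

A simulation must also find the path along which to integrate. For a Lipschitz force, Grönwall's inequality shows that this costs only a constant factor. For rougher forces there are two questions:

1. How rough can the force be before simulation becomes harder than quadrature?
2. How rough can it be before gradient queries no longer suffice to approximate the trajectory?

We answer both questions in the framework of information-based complexity (IBC), for $d\ge2$ and on the scale of moduli $r^\alpha\log^\beta(1/r)$. Among Hölder classes, the quadrature rate first fails at $r^{1/2}$. Approximation remains possible up to and including $r^{1/2}\log(1/r)$, and no further.

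### 1.1. Underdamped Langevin dynamics

We use the scaling of [2] with unit mass. The process $Z_t=(X_t,V_t)\in\mathbb R^d\times\mathbb R^d$ solves
$$dX_t=V_t\,dt,\qquad dV_t=-2V_t\,dt-\nabla U(X_t)\,dt+2\,dW_t,\qquad Z_0=0, \tag{1.1}$$
on a fixed interval $[0,T]$. For $\alpha\in(0,1]$ and $\beta\ge0$, let
$$\omega(r)=\min\{1,\ r^\alpha(1+\log(1/r))^\beta\}\quad(0<r\le1),\qquad \omega(r)=1\quad(r\ge1). \tag{1.2}$$
The function $\omega$ is nondecreasing, and $\omega(r)/r$ is nonincreasing.

**Assumption 1.1.** The class $\mathcal F(d,\alpha,\beta)$ consists of the potentials $U(x)=|x|^2/2+\Phi(x)$ such that $\Phi\in C^2(\mathbb R^d)$ has a bounded Hessian and $F=-\nabla\Phi$ satisfies
$$F(0)=0,\qquad |F(x)-F(y)|\le\omega(|x-y|). \tag{1.3}$$

In particular $|F|\le1$. The bound on the Hessian is not uniform over the class. It ensures that every individual problem has a unique strong solution. We do not assume convexity.

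### 1.2. Main results

Let $e_N(d,\alpha,\beta)$ be the smallest worst-case $L^2$ error for $Z_T$ over $\mathcal F(d,\alpha,\beta)$, among adaptive randomized algorithms that make $N$ queries to $\nabla U$ and have free access to $W$. The precise definition is in Sec. 2.1.

**Theorem 1.2 (Information-based complexity for rough forces).** The following statements hold with positive constants $c,C,N_0$ depending only on $\alpha,\beta,T$.

**(a)** If $1/2<\alpha\le1$, then for all $d,N\ge1$,
$$c\,N^{-1/2}\min\Big\{1,\frac{\sqrt d}{N}\Big\}^{\alpha}\le e_N(d,\alpha,0)\le C\,N^{-1/2}\min\Big\{1,\frac{\sqrt d}{N}\Big\}^{\alpha}.$$

**(b)** If $d\ge2$ and $N\ge N_0$, then
$$N^{-1}e^{c(\log N)^{2/5}}\le e_N(d,\tfrac12,0)\le d^{1/4}N^{-1}e^{C(\log N)^{2/5}}.$$

**(c)** If $\beta\le1$, then $e_N(d,\frac12,\beta)\to0$ as $N\to\infty$, for every fixed $d$. If $d\ge2$, and either $\alpha=1/2$ and $\beta>1$, or $\alpha<1/2$, then
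$$e_N(d,\alpha,\beta)\ge c\qquad\text{for every }N.$$

All the upper bounds are attained by the method (2.3), which does not depend on $\alpha$ or $\beta$.

The proof also locates the threshold for the equation itself.

**Corollary 1.3.** Let $\alpha=1/2$. If $\beta\le1$, pathwise uniqueness holds for (1.1) with $-\nabla U(x)$ replaced by $-x+F(x)$, for every $d$ and every vector field $F$ satisfying (1.3). If $\beta>1$ and $d\ge2$, it fails for some gradient field $F$ satisfying (1.3).

**Remark 1.4.**

(i) For $\alpha=1$ and $N\ge\sqrt d$, part (a) gives the rate of [2] on our class. For $d\ge2$, the optimal order decreases to $1$ as $\alpha\downarrow1/2$ and then drops to $0$.

(ii) The obstruction in (c) concerns trajectories only. For every $\alpha>0$, the law produced by (2.3) is within $C\omega(\sqrt d/N)$ of the true law in total variation (Sec. 3.4).

(iii) Here is a heuristic for the exponents. At speed $v$, two trajectories at distance $\delta$ feel the Hessian as a white noise of intensity $D/v$, where $D=\int_\delta^1\omega(r)^2r^{-2}dr$. They separate at rate $(D/v)^{1/3}$.

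Keeping the speed near a small value $v$ has probability $e^{-O(v^{-2})}$. Balancing this cost against the separation rate gives the factor $e^{D^{2/5}}$ in (b). At unit speed, the time needed to cross all scales is $\int_0 d\delta/(\delta D^{1/3})$. For $\alpha=1/2$, this is finite exactly when $\beta>1$.

(iv) We do not prove the lower bounds in (b) and (c) for $d=1$, and we do not track the dependence on $T$.

### 1.3. Literature review

*Underdamped Langevin algorithms.* Higher strong orders are available for smoother potentials [10]. Approximation in law can be faster than the strong lower bound of [2] allows for trajectories [5, 18]. For irregular kinetic drifts, Hao, Lê and Ling [12] prove strong orders below $1$ for a tamed Euler scheme. Their drifts may depend on the velocity and may be unbounded, but need $2/3$ of a derivative in the position.

*Information-based complexity for differential equations.* Lower bounds built from bumps with random signs go back to Bakhvalov [1]. They were used for ODEs in [13] and for Langevin dynamics in [2], and our proof of (a) follows this pattern. Many lower bounds for SDEs, from Clark and Cameron [6] to the arbitrarily slow rates of [15], come from incomplete knowledge of the noise. Here the noise is known completely.

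*Well-posedness.* The classical sufficient condition for strong well-posedness of kinetic equations is a Hölder exponent above $2/3$ in the position [4]. The recent preprint [19] reaches the exponent $1/2$ for drifts depending only on the position, and its Remark 1.5 suggests that this exponent is optimal. Corollary 1.3 confirms this and finds the critical power of the logarithm.

Hess-Childs and Rowan [14] proved pathwise nonuniqueness for first-order equations with time-dependent random drifts. Like them, we separate trajectories scale by scale and use the Berry–Esseen theorem. Our fields must be autonomous gradients, and we need the separation rate up to a constant factor.

Our upper bounds use Davie's idea [7] of integrating the derivative of the drift along the noise, combined with Girsanov's theorem; see also [3, 16]. The gain of half a derivative is a form of velocity averaging [11]. The cube-root law in Remark 1.4(iii) is known for random Schrödinger operators at a band edge [8].

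**Notation.** Constants $c,C>0$ may change from line to line. They depend only on $\alpha,\beta,T$ unless stated otherwise, and $\asymp$ denotes two-sided bounds with such constants. We write $\|\cdot\|_{L^2}$ for the probabilistic norm, $X^{(i)}$ for a coordinate of $X$, and $\mathbb E[Y;E]=\mathbb E[Y1_E]$. For vectors in $\mathbb R^2$, $b\wedge u=b_1u_2-b_2u_1$.

## 2. Preliminaries

### 2.1. IBC problem setup

An algorithm $\mathsf A$ evaluates $\nabla U$ at $N$ successive points and returns a vector in $\mathbb R^{2d}$. Each query point, and the output, is a measurable function of the path $W|_{[0,T]}$, an independent random seed, and the previous answers. We define
$$e_N(d,\alpha,\beta)=\inf_{\mathsf A}\ \sup_{U\in\mathcal F(d,\alpha,\beta)}\|Z_T(U)-\mathsf A(U)\|_{L^2}.$$
Compared with [2], we give the algorithm more information about $W$, and we include the velocity in the error.

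### 2.2. The integral form and a randomized midpoint method

Call $Z=(X,V)$ *controlled* if
$$dX_t=V_t\,dt,\qquad dV_t=(-2V_t-X_t+b_t)\,dt+2\,dW_t,$$
where $|b|\le2$ and $b$ is progressively measurable for a filtration $(\mathcal G_t)$ in which $W$ is a Brownian motion. Call $Z$ *free* if $b=0$. Controls are extended by zero after time $T$.

With $H(x,v)=(v,-x-2v)$, we have
$$Z_t=e^{tH}Z_0+\int_0^te^{(t-r)H}(0,\ b_r\,dr+2\,dW_r),\qquad e^{tH}(x,v)=e^{-t}\big(x+t(x+v),\ v-t(x+v)\big). \tag{2.1}$$
For $0\le t\le T$, the map $e^{tH}$ has norm at most $1$ and its inverse has norm at most $C$.

We write the difference of two controlled processes with the same noise as $w=(\theta,\theta')$. If $\theta''+2\theta'+\theta=A'\theta+R'$ for a matrix function $A$ and a vector function $R$, then integration by parts gives
$$\begin{aligned}\theta'_t={}&\theta'_s+\big(A_t-A_s-(t-s)\big)\theta_s+R_t-R_s\\&+\int_s^t\big(A_t-A_r-2-(t-r)\big)\theta'_r\,dr.\end{aligned} \tag{2.2}$$

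Our algorithm is a variant of the method of [17]. Let $h=T/N$ and $\hat Z_0=0$. Given $\hat Z_{kh}$, run a free process from this state with an *independent* Brownian motion. Let $Y_k$ be its position at an independent uniform time in $[0,h]$. Query $F(Y_k)=Y_k-\nabla U(Y_k)$ and set
$$\hat Z_{kh+t}=e^{tH}\hat Z_{kh}+\int_0^te^{(t-r)H}\big(0,\ F(Y_k)\,dr+2\,dW_{kh+r}\big),\qquad 0\le t\le h. \tag{2.3}$$
Computing $\hat Z_T$ requires $N$ gradients, together with $\int_0^te^rdW_r$ and $\int_0^tre^rdW_r$ at the grid points. When the auxiliary randomness is included in $\mathcal G_0$, the process $\hat Z$ is controlled.

### 2.3. The process with quadratic potential

**Lemma 2.1.** Let $Z$ be controlled and let $s$ be a bounded stopping time. Let $Z^0$ be the free process with $Z^0_s=Z_s$. For a nonnegative functional $\Psi$ of the path on $[s,s+T]$, which may also depend on $\mathcal G_s$-measurable data,
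$$\mathbb E[\Psi(Z)\mid\mathcal G_s]\le C\,\mathbb E[\Psi(Z^0)^2\mid\mathcal G_s]^{1/2}.$$

*Proof.* Apply Girsanov's theorem and the Cauchy–Schwarz inequality. The density has conditional second moment at most $e^{T}$. ∎

**Lemma 2.2.** Let $Z$ be free with a deterministic initial state.

(i) Let $d=1$ and $0<r<r'\le T$. The covariance matrix of $(X_r,X_{r'})$ dominates $c\operatorname{diag}(s_1^2,s_2^2)$, where
$$s_1=(1-r/r')\,r^{3/2},\qquad s_2=(1-r/r')\,r'^{3/2}.$$

(ii) Let $d\le2$, and let $x$ be a path with $(x_0,x_0')=Z_0$ and $|x|+|x'|+|x''|\le M$. For $0<r\le1$,
$$\mathbb P\Big(\sup_{t\le T}|V_t-x'_t|\le r\Big)\ge c\,e^{-C/r^2},$$
where the constants also depend on $M$.

*Proof.* (i) The centered part of $e^rX_r/2$ is $\int_0^r(r-s)e^s\,dW_s$. Since $e^s\ge1$, its covariance dominates that of integrated Brownian motion. The latter has variances $r^3/3$ and $r'^3/3$, and correlation $\sqrt q\,(3-q)/2$ with $q=r/r'$. One minus this correlation equals $(1-\sqrt q)^2(2+\sqrt q)/2$, which is at least $(1-q)^2/4$.

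(ii) Define $\varphi_0=0$ and $2\varphi'=x''+2x'+x$. Integrating by parts in (2.1) gives $\sup|V-x'|\le C\sup|W-\varphi|$. The claim follows from the Cameron–Martin formula and the small ball estimate for Brownian motion. ∎

## 3. Proof of Theorem 1.2

### 3.1. Non-asymptotic perturbation analysis

We state four estimates here and prove them in Sec. 3.3. The first two limit how fast trajectories can separate.

**Lemma 3.1 (Averaging).** Let $f\in C^1(\mathbb R^d;\mathbb R^d)$ satisfy $|f(x)-f(y)|\le|x-y|\,\gamma(|x-y|)$, where $\gamma$ is bounded and nonincreasing and $r\gamma(r)$ is nondecreasing. Put $D=\int_0^\infty\gamma(r)^2dr$. For a free process with any deterministic initial state, a unit vector $e$, and $t\le T$,
$$\int_0^t\!\!\int_0^t\big|\mathbb E\langle\nabla f(X_r)e,\nabla f(X_{r'})e\rangle\big|\,dr\,dr'\le CD\sqrt t. \tag{3.1}$$
For a controlled process, $s\le t\le T$, and a $\mathcal G_s$-measurable vector $e$,
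$$\Big\|\int_s^t\nabla f(X_r)e\,dr\Big\|_{L^2}\le C\sqrt D\,(t-s)^{1/4}\|e\|_{L^2}. \tag{3.2}$$

**Proposition 3.2 (Stability).** Let $F$ be any vector field satisfying (1.3). Let $Z,\tilde Z$ be controlled processes with the same noise and initial state, and with controls $b,\tilde b$. Define
$$R_t=\int_0^t\big(\tilde b_r-b_r-F(\tilde X_r)+F(X_r)\big)\,dr,\qquad D_\varepsilon=\int_0^\infty\frac{\omega(\max\{r,\varepsilon\})^2}{\max\{r,\varepsilon\}^2}\,dr.$$

(i) For every $\varepsilon\in(0,1]$,
$$\|\tilde Z_T-Z_T\|_{L^2}\le C\exp\big(CD_\varepsilon^{2/5}\big)\Big(\sup_{t\le T}\|R_t\|_{L^2}+\omega(\varepsilon)\Big).$$

(ii) Let $(\alpha,\beta)=(1/2,1)$. For every $\delta>0$ there is $\delta'>0$, depending only on $\delta,d,T$, such that
$$\mathbb P\Big(\sup_{t\le T}|\tilde Z_t-Z_t|>\delta,\ \sup_{t\le T}|R_t|\le\delta'\Big)\le\delta.$$

The third estimate produces an uncertainty of the size of the quadrature error. Fix a nonzero $g\in C_c^\infty(0,1)$ with $0\le g\le1$. For independent uniform signs $\sigma_j$, define a force supported in $[1,2]$ by
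$$f_\sigma(x)=a\sum_{j=0}^{n-1}\sigma_j\,g\big(n(x-1)-j\big). \tag{3.3}$$
Let $t_1\in\{T/2,T\}$. In dimension one, let $Z$ be the free process and $Z^\sigma$ the solution with $F=f_\sigma$, both started at $0$. Put $y(\sigma)=Z^\sigma_{t_1}-Z_{t_1}$. The event
$$E_0=\Big\{\sup_{t\le t_1}\big|V_t-8t/t_1^2\big|\le\frac1{10t_1}\Big\}$$
has positive probability by Lemma 2.2. On this event $|X_t-4t^2/t_1^2|\le1/10$, and $X$ crosses $[1,2]$ exactly once before $t_1$, at speed $\asymp1$.

**Lemma 3.3 (Initial uncertainty).** There are constants $n_0,c_0$ with the following property. Let $n=n_0N$ and $a\sqrt{n\log n}\le c_0$. Then there is an event $E_1\subset E_0$, determined by $W|_{[0,t_1]}$, with $\mathbb P(E_1)\ge\mathbb P(E_0)/2$. For every path in $E_1$, every unit vector $\ell\in\mathbb R^2$, and every number $\hat y$ computed by adaptively inspecting at most $N$ signs,
$$\mathbb P_\sigma\Big(|\ell\cdot y(\sigma)-\hat y|\ge \frac{ca}{\sqrt n},\ \ |y(\sigma)|\le \frac{Ca}{\sqrt n}\Big)\ge\frac14.$$

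The fourth estimate amplifies a perturbation. We work in $d=2$. Fix an even function $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi\ge0$ and $\int\chi=1$. Take a number $G\ge4$, a duration $\tau$, a speed $v$, and finitely many frequencies $\lambda$ with amplitudes $a_\lambda>0$. We require
$$\sqrt\tau\le v\le1,\qquad \tau^3\sum_\lambda\lambda a_\lambda^2=G^4v,\qquad \sum_\lambda a_\lambda\le\tau^3,\qquad \min\lambda\ge\tau^{-2}. \tag{3.4}$$
Let $\Lambda$ be the largest frequency.

A *cell* is a slab $\{z\le x_1\le z+v\tau\}$. Choose $z_*$ uniformly in $[z+v\tau/3,\,z+v\tau/2]$, and independently choose uniform points $\zeta_{\lambda,j}$ on the complex unit circle. The *lens* in this cell is the random potential
$$\Phi(x)=\sum_\lambda\ \sum_{j=1}^{\lfloor\lambda v\tau/G^2\rfloor}\frac{a_\lambda}{\lambda}\,\chi\big(\lambda(x_1-z_*)-j+\tfrac12\big)\operatorname{Re}\big(\zeta_{\lambda,j}e^{i\lambda x_2}\big). \tag{3.5}$$
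It is supported in $\{z_*\le x_1\le z_*+v\tau/G^2\}$, which lies in the middle third of the cell.

A lens responds only weakly to a displacement parallel to the velocity. We therefore use the norms
$$[b]_u=\frac{|b\wedge u|+\sqrt\tau\,|b|}{v},\qquad \|w\|_t=[\theta_t]_{V_t}+\tau[\theta'_t]_{V_t}.$$
For $|u|\le2v$ they satisfy
$$\sqrt\tau\,|b|\le[b]_u\le3|b|,\qquad [b]_u\le\big(1+|u-u'|/\sqrt\tau\big)[b]_{u'}. \tag{3.6}$$

**Proposition 3.4 (Amplification in one cell).** Given $R_0$, there are $G,C_1,\tau_0$, depending only on $R_0,T$, such that the following holds under (3.4) when $\tau\le\tau_0$.

Let $F$ be the force of (3.5). Let $Z$ be a free process, independent of the lens, with a deterministic initial state satisfying $X^{(1)}_0=z$ and $|X_0|\le R_0$. Let $\bar t$ be the first time that $X^{(1)}=z+v\tau$, and put
$$\mathcal R=\{|V_t-(v,0)|\le v/4\text{ for all }t\le\bar t\}.$$
Let $w=(\theta,\theta')$, with deterministic $w_0\ne0$, solve one of
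$$\theta''+2\theta'+\theta=\nabla F(X)\theta, \tag{L}$$
$$\theta''+2\theta'+\theta=F(X+\theta)-F(X),\qquad |w_0|\le\tau^3. \tag{NL}$$

(i) There is a random variable $\mathcal K\ge1$ with $\mathbb E[\mathcal K;\mathcal R]\le C_1$ such that, on $\mathcal R$,
$$\|w\|_t\le\mathcal K\|w\|_{t'}\qquad\text{for all }t,t'\le\bar t.$$
In case (L), $\mathcal K$ does not depend on $w_0$.

(ii) In case (L), and in case (NL) when $\|w\|_0\le\Lambda^{-2}$,
$$\mathbb E\big[\|w\|_{\bar t}^{-1/20};\mathcal R\big]\le\tfrac12\|w\|_0^{-1/20}.$$

### 3.2. Proof of the lower bounds

In each case we bound the worst-case error from below by its average over a random potential independent of $W$.

**Case (I): $\alpha>1/2$.** Let $n=n_0N$ and $a=\kappa\,\omega(\sqrt d/n)/\sqrt d$, where $\kappa>0$ is a small constant. Use an independent force (3.3) in each coordinate. Then
$$|F(x)-F(y)|\le Ca\min\{n|x-y|,\sqrt d\}\le C\kappa\,\omega(|x-y|).$$
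Moreover $a\le\kappa n^{-\alpha}$. For small $\kappa$, the potential therefore belongs to the class, and Lemma 3.3 applies with $t_1=T$.

Fix a coordinate. Condition on $W$, on the seed of the algorithm, and on the signs in all other coordinates. Each gradient query reveals at most one of the remaining signs. By Lemma 3.3 with $\ell=(1,0)$, this coordinate contributes at least $ca^2/n$ to the mean square error. Summing over coordinates gives
$$e_N^2\ge c\,da^2/n\ge c\,\omega(\sqrt d/N)^2/N.$$
This is the lower bound in (a).

**Preparation for the remaining cases.** It suffices to take $d=2$, since additional coordinates can be left free. Let $\alpha=1/2$. We place independent lenses in disjoint cells, using dyadic frequencies and amplitudes $a_\lambda=\kappa\,\omega(1/\lambda)$. Terms with the same frequency have disjoint supports. Hence, for small $\kappa$, the total force satisfies
$$|F(x)-F(y)|\le C\kappa\sum_\lambda\omega(1/\lambda)\min\{1,\lambda|x-y|\}\le C\kappa\,\omega(|x-y|)\le\tfrac12\omega(|x-y|). \tag{3.7}$$

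Let $U_0$ be the resulting potential and let $Z=Z(U_0)$. Conditionally on the lenses, apply Girsanov's theorem to remove $F$. Under the new measure $\mathbb Q$, the lenses have their original law, and $Z$ is free and independent of them. Also,
$$\mathbb P(E)\ge c\,\mathbb Q(E)^2\qquad\text{for every event }E. \tag{3.8}$$

We shall confine $Z$ to a tube in which it crosses each cell once, in order. Each crossing will satisfy the condition $\mathcal R$, and $|X|$ will be bounded by a constant $R_0(T)$. We fix $G$ for this value of $R_0$.

On the event that the tube condition holds up to the entrance time of a cell, the perturbation at that time will depend only on the past of $Z$ and on the earlier lenses. The strong Markov property then lets us apply Proposition 3.4 to successive cells, keeping the indicators of these events.

**Case (II): $\alpha=1/2$ and $\beta=0$.**

*Step 1: The potential and the tube.* Use all dyadic frequencies in $[N^{1/20},N^{1/10}]$, so that $\sum\lambda a_\lambda^2\asymp\log N$. Put $v=\sqrt\tau/\rho$, where $\rho\in(0,1)$ is a constant chosen below, and determine $\tau$ from the equality in (3.4). For fixed $\rho$,
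$$\tau\asymp(\log N)^{-2/5},$$
and the other conditions in (3.4) hold for large $N$. Place $J=\lfloor T/(8\tau)\rfloor$ adjacent cells, starting at $x_1=5+vT/100$.

Let $U_\sigma$ be obtained from $U_0$ by adding the force $(f_\sigma(x_1),0)$, with $n=n_0N$ and $a=\kappa(n\log n)^{-1/2}$. For small $\kappa$, this potential is in the class and Lemma 3.3 applies with $t_1=T/2$.

Require that the first coordinate satisfy $E_1$, and that the second coordinate of $Z_{t_1}$ have norm at most $1$. This has $\mathbb Q$-probability at least $c$. No lens is met before $t_1$, so on this event the Brownian motions under $\mathbb P$ and $\mathbb Q$ agree up to $t_1$.

From the state $Z_{t_1}$, choose a reference path $x$ on $[t_1,T]$ such that

- $|x|+|x'|+|x''|\le C$ and $x^{(1)}$ is nondecreasing;
- $x^{(1)}_{3T/4}=5$, and $x'=(v,0)$ on $[3T/4,T]$.

Require also that $|V-x'|\le v/100$ on $[t_1,T]$, and call the resulting event $\mathcal T$. On $\mathcal T$, the process crosses all cells during $[3T/4,T]$, and $X^{(1)}\ge3$ after $t_1$. Lemma 2.2 gives $\mathbb Q(\mathcal T)\ge ce^{-C\rho^2/\tau}$, with constants independent of $\rho$. We choose $\rho$ so small that
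$$\mathbb Q(\mathcal T)\ge c\,e^{-J/100}.$$

*Step 2: The linearized flow.* Let $\mathcal J:\mathbb R^2\to\mathbb R^4$ map a perturbation of $(X^{(1)},V^{(1)})$ at time $t_1$ to the solution of (L) at time $T$. Follow one fixed unit perturbation. By Proposition 3.4(ii) and Markov's inequality, its norm grows by a factor at least $2^J$ across the cells, except on a part of $\mathcal T$ of probability at most $2^{-19J/20}$.

By Proposition 3.4(i), the product of the $J$ factors $\mathcal K$ is at most $N^{1/200}$, except on a part of $\mathcal T$ of probability at most $C_1^JN^{-1/200}$.

Since $J\to\infty$ and $J=o(\log N)$, both exceptional probabilities are $o(\mathbb Q(\mathcal T))$. Converting between norms costs at most $C\tau^{-3/2}$ by (3.6). Using (3.8), we obtain for large $N$ an event $\mathcal T'\subset\mathcal T$, independent of $\sigma$, with
$$\mathbb P(\mathcal T')\ge c\,e^{-J/50}.$$
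On $\mathcal T'$, some row of $\mathcal J$ has norm at least $2^{J/2}$. Moreover, all propagators of (L) between times in $[t_1,T]$ have norm at most $N^{1/100}$.

*Step 3: The error.* Work on $\mathcal T'$, and suppose that $|y(\sigma)|\le Ca/\sqrt n\le C/N$. The trajectories for $U_\sigma$ and $U_0$ differ by $o(1)$, because both nonlinear forces are uniformly $o(1)$. Thus their difference at $t_1$ is $y(\sigma)$, and $f_\sigma$ does not act after $t_1$.

We have $|\nabla^2F|\le CN^{1/5}$. Variation of constants and a continuity argument show that the difference stays below $CN^{-99/100}$, and that
$$|Z_T(U_\sigma)-Z_T(U_0)-\mathcal Jy(\sigma)|\le CN^{1/100}N^{1/5}N^{-198/100}\le N^{-3/2}.$$

Condition on $W$, the lenses, and the seed of the algorithm. Apply Lemma 3.3 with $\ell$ the normalized largest row of $\mathcal J$. With conditional probability at least $1/4$, the error is at least $c\,2^{J/2}a/\sqrt n$. Therefore
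$$e_N^2\ge\frac{c\,e^{-J/50}\,2^J}{N^2\log N}.$$
Since $J\asymp(\log N)^{2/5}$, this proves the lower bound in (b).

**Case (III): $\alpha=1/2$ and $\beta>1$, or $\alpha<1/2$.** First let $\alpha=1/2$ and $\beta>1$.

*Step 1: The potential and the tube.* Let $k$ range over the powers of two that are at least $k_0$, a large power of two. *Block $k$* consists of $k$ adjacent cells with $v=1$ and dyadic frequencies in $(2^{k/2},2^k]$. Here $\sum\lambda a_\lambda^2\asymp k^{2\beta+1}$, so (3.4) holds with
$$\tau_k\asymp k^{-(2\beta+1)/3}.$$
Since $\beta>1$, the total length $\sum_kk\tau_k$ is finite. It is less than $T/6$ when $k_0$ is large. Start block $k$ at $x_1=T/2+\sum_{k'>k}k'\tau_{k'}$, so that finer blocks are met first. Let $U_0$ contain the blocks with $k_0\le k\le K$.

Divide $[T/4,T/3]$ into $M$ equal intervals, and let $g_j$ be $g$ rescaled to the $j$-th interval. Let $U_j$ be obtained from $U_0$ by adding the force $(2^{-K}g_j(x_1),0)$. For fixed $M$ and large $K$, these potentials belong to the class.

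Let $\mathcal T$ be the event
$$|V_t-(\min\{1,4t/T\},0)|\le1/100\qquad\text{for all }t\le T.$$
It has $\mathbb Q$-probability at least $c$. On this event, $X$ crosses the $M$ strips and then all the blocks.

Put $w=Z(U_j)-Z(U_0)$. The forces in blocks $k'\ge k$, and the added force, are bounded by $C2^{-k/5}$. By (2.1) and continuity,
$$|w|\le C2^{-k/5}<\tau_k^3$$
until $X$ leaves block $k$, as long as the tube condition holds. In particular, while $X$ is in a cell, the other trajectory can meet only the lens of that cell. Thus (NL) applies in each cell.

*Step 2: Iteration over the blocks.* Let $m_k$ be the $\mathbb Q$-expectation of $|w|^{-1/20}$ at the exit of block $k$, restricted to the event that the tube condition holds until then. Define $m_{2K}$ in the same way at the entrance of block $K$.

Before that entrance, only the added force acts on $w$. This force is nonnegative, and its position kernel in (2.1) is $te^{-t}$. Hence $|w|\ge c2^{-K}/M$ at the entrance. For large $K$ it follows that $m_{2K}\le2^{K/2}$.

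In a cell of block $k$, use Proposition 3.4(ii) when $\|w\|_0\le4^{-k}$, and Proposition 3.4(i) otherwise. In both cases,
$$\mathbb E\big[\|w\|_{\bar t}^{-1/20};\mathcal R\big]\le\tfrac12\|w\|_0^{-1/20}+C_12^{k/10}.$$
Iterating over the $k$ cells and using (3.6), we get
$$m_k\le C\tau_k^{-1}2^{-k}m_{2k}+C2^{k/10}.$$
For large $k_0$, the bound $m_{2k}\le2^{k/2}$ therefore implies $m_k\le2^{k/4}$. By induction, $m_{k_0}\le2^{k_0/4}$.

After the last block, $w$ evolves by $e^{tH}$. Markov's inequality and (3.8) now give constants $\delta,c_1>0$, independent of $M,j,K$, such that
$$\mathbb P\big(|Z_T(U_j)-Z_T(U_0)|\ge\delta\big)\ge c_1\qquad\text{whenever }K\ge K_0(M). \tag{3.9}$$

*Step 3: The error.* Given $N$, choose $M\ge2N/c_1$, and let $j$ be uniform and independent of everything else. When the algorithm runs on $U_0$, it queries at most $N$ of the open strips. If it misses strip $j$, it receives the same answers on $U_j$ and returns the same output.

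With probability at least $c_1-N/M\ge c_1/2$, the two outputs therefore agree while the two solutions differ by at least $\delta$. It follows that $2e_N^2\ge c_1\delta^2/8$.

Finally, let $\alpha<1/2$. The modulus with parameters $(1/2,2)$ is at most a constant multiple of $\min\{1,r^\alpha\}$. The same construction with a smaller $\kappa$ thus lies in $\mathcal F(d,\alpha,\beta)$. This completes the lower bounds. ∎

### 3.3. Proof of the results in Sec. 3.1

*Proof of Lemma 3.1.* For a standard scalar Gaussian $\xi$, Gaussian integration by parts gives
$$|\mathbb E\,\nabla f(x+s\xi e)e|=s^{-1}\big|\mathbb E\,\xi\big(f(x+s\xi e)-f(x)\big)\big|\le C\gamma(s).$$
The component of the free process along $e$ is independent of its orthogonal components. By Lemma 2.2(i), for $r<r'$ we can write, in law,
$$(X_r,X_{r'})=(Y+cs_1\xi_1e,\ Y'+cs_2\xi_2e),$$
where $\xi_1$, $\xi_2$ and the pair $(Y,Y')$ are independent. The integrand in (3.1) is therefore at most $C\gamma(s_1)\gamma(s_2)$.

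If $r\ge r'/2$, then $s_1\asymp s_2=\sqrt{r'}(r'-r)$. The integral over such $r$ is at most $CD/\sqrt{r'}$. If $r<r'/2$, use $\gamma(s)^2\le D/s$ to bound the integrand by $CD(rr')^{-3/4}$. Both regions contribute at most $CD\sqrt t$, which proves (3.1).

Next we bound a fourth moment for the free process. Put $I_r=\int_0^r\nabla f(X_s)e\,ds$, and let $M_r$ be the conditional expectation of $I_t$ given the Brownian path up to time $r$. Write $K=CD\sqrt t$. The Markov property and (3.1) show that $|M_0|^2\le K$, and that the conditional expectation of $\langle M\rangle_t-\langle M\rangle_r$ at time $r$ is at most $K$. Hence
$$\mathbb E\langle M\rangle_t^2=2\,\mathbb E\int_0^t\big(\langle M\rangle_t-\langle M\rangle_r\big)\,d\langle M\rangle_r\le2K^2.$$
The Burkholder–Davis–Gundy inequality, whose constant is independent of $d$, gives $\mathbb E|I_t|^4\le CK^2$. Applying Lemma 2.1 at time $s$ proves (3.2). ∎

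*Proof of Proposition 3.2.* We first smooth $F$ with constants independent of $d$. On a maximal $\varepsilon$-separated set, $F$ is Lipschitz with constant $\omega(\varepsilon)/\varepsilon$. Extend this restriction by Kirszbraun's theorem and mollify at radius $\varepsilon$. The resulting field $F_\varepsilon$ satisfies
$$|F_\varepsilon-F|\le3\omega(\varepsilon),\qquad \operatorname{Lip}F_\varepsilon\le\omega(\varepsilon)/\varepsilon.$$
Lemma 3.1 applies to it with $\gamma(r)=7\omega(\max\{r,\varepsilon\})/\max\{r,\varepsilon\}$, so that $D=49D_\varepsilon$.

Let $w=\tilde Z-Z=(\theta,\theta')$, and define
$$A_t=\int_0^1\!\!\int_0^t\nabla F_\varepsilon(X_r+\mu\theta_r)\,dr\,d\mu.$$
Then $\theta''+2\theta'+\theta=A'\theta+(R^\varepsilon)'$, where $R^\varepsilon_0=0$ and $|R^\varepsilon-R|\le6T\omega(\varepsilon)$. Each interpolated process $Z+\mu w$ is controlled.

(i) Put $\varphi(t)=\|\theta'_t\|_{L^2}$. Equations (2.2) and (3.2) give
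$$\varphi(t)\le\|R_t^\varepsilon\|_{L^2}+C\int_0^t\big(1+\sqrt{D_\varepsilon}\,(t-r)^{1/4}\big)\varphi(r)\,dr.$$
In the norm $\sup_te^{-Lt}|\varphi(t)|$, the integral operator has norm at most $C(L^{-1}+\sqrt{D_\varepsilon}\,L^{-5/4})$. Since $D_\varepsilon\ge1$, this is at most $1/2$ when $L$ is a large multiple of $D_\varepsilon^{2/5}$. This bounds $\theta'$, and integration in time bounds $\theta$.

(ii) In this part, constants may depend on $d$. Fix a large integer $k_0$ with $2^{-k_0}\le\delta$. Let $K=2^nk_0$ and $\delta'=2^{-2K}$. Stop at time $T$, or earlier if $|R|$ exceeds $\delta'$. Let $S_k$ be the first time, up to this stopping time, at which $|w|=2^{-k}$. Set $S_k=\infty$ if there is no such time.

We claim that there is $t_0>0$ such that, for $k_0\le k\le K$,
$$\mathbb P(S_k-S_{2k}\le t_0\mid\mathcal G_{S_{2k}})\le\tfrac12\qquad\text{on }\{S_{2k}<\infty\}. \tag{3.10}$$
Take $\varepsilon=2^{-5k}$. Then $D_\varepsilon\le Ck^3$ and $|A'|\le Ck2^{5k/2}$. Before stopping, we also have $|R^\varepsilon|\le C2^{-2k}$. With $s=S_{2k}$, define
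$$B_t=\int_s^te^{-k(t-r)}A'_r\,dr,\qquad u=\theta'-B\theta-R^\varepsilon.$$
Differentiation gives $u'=kB\theta-(B+2)\theta'-\theta$. Consequently, the quantity $\mathcal N=|\theta|+|u|/k+2^{-2k}$ satisfies
$$\mathcal N_s\le C2^{-2k},\qquad \mathcal N'\le C\big(k+|B|^2/k\big)\mathcal N,\qquad |w|\le C(k+|B|)\mathcal N.$$

Suppose first that $B$ is formed along a single free path. Expanding the square, integrating the exponential weights and using (3.1) gives
$$\mathbb E\int_s^{s+t_0}|B_t|^2dt\le Ck^{-1}D_\varepsilon\sqrt{t_0}\le Ck^2\sqrt{t_0}.$$
For the actual $B$, apply Lemma 2.1 to the square root of this integral for each $\mu$. Minkowski's and Markov's inequalities then show that, with conditional probability at least $1/2$,
$$\int_s^{s+t_0}|B_t|^2dt\le Ck^2\sqrt{t_0}.$$

Work on this event. For small $t_0$, independent of $k$, we have $\mathcal N\le C2^{-2k}e^{k/20}$ on $[s,s+t_0]$, up to the stopping time. Also $|B'|\le2\sup|A'|$, so
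$$\sup|B|^3\le3\sup|B'|\int_s^{s+t_0}|B_t|^2dt\le Ck^32^{5k/2}.$$
Thus $|w|\le Ck\,2^{5k/6-2k}e^{k/20}<2^{-k}$ when $k_0$ is large. This proves (3.10).

Apply (3.10) for $k=K,K/2,\dots,k_0$. It yields
$$\mathbb P(S_{k_0}\le T)\le e^T\,\mathbb Ee^{-S_{k_0}}\le e^T\Big(\frac{1+e^{-t_0}}2\Big)^{n+1},$$
which is at most $\delta$ for large $n$. ∎

*Proof of Lemma 3.3.* Evaluating the force along the free path gives the approximation
$$y^0(\sigma)=a\sum_j\sigma_jq_j,\qquad q_j=\int_0^{t_1}e^{(t_1-r)H}(0,1)\,g\big(n(X_r-1)-j\big)\,dr.$$

Fix a path in $E_0$. Then $|q_j|\le C/n$, so $|y^0|\le Ca/\sqrt n$ with probability at least $3/4$.

The function $t\mapsto\ell\cdot e^{tH}(0,1)$ equals $e^{-t}(\ell_2+t(\ell_1-\ell_2))$. Uniformly in $\ell$, it is bounded away from zero outside an interval of any prescribed small length, and it has constant sign on each side of that interval. Hence, for large $n_0$, at least $3n/4$ indices satisfy $|\ell\cdot q_j|\ge c/n$.

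At least $n/2$ of these signs remain uninspected. Given the inspected signs, they are independent and uniform. The Littlewood–Offord inequality of Erdős [9] states that a sum of $m$ random signs, with coefficients of size at least $c_*$, lies in a given interval of length $x$ with probability at most $C(1+x/c_*)/\sqrt m$. For large $n_0$, it follows that
$$|\ell\cdot y^0-\hat y|\ge2ca/\sqrt n$$
with probability at least $3/4$.

It remains to compare $y$ and $y^0$. In the following, expectations are over both $W$ and $\sigma$. Put
$$\Gamma_t=\int_0^tf_\sigma(X_r)\,dr,\qquad P_t=\int_0^t\big(f_\sigma(X^\sigma_r)-f_\sigma(X_r)\big)\,dr.$$
Independence of the signs and Lemma 2.2(i) give
$$\mathbb E|\Gamma_t|^2\le a^2\int_0^t\!\!\int_0^t\mathbb P\big(|X_r-X_{r'}|\le1/n\big)\,dr\,dr'\le\frac{Ca^2\log n}{n}.$$

Let $\theta=X^\sigma-X$, and define $A$ as in the preceding proof with $f_\sigma$ in place of $F_\varepsilon$. Then $P_t=\int_0^t(A_t-A_r)\theta'_r\,dr$. Lemma 3.1 applies with $\gamma(r)=Ca\min\{n,1/r\}$, so that $D\le Ca^2n$. Together with integration by parts in (2.1), it gives
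$$\sup_t\|P_t\|_{L^2}\le Ca\sqrt n\,\sup_t\|\theta'_t\|_{L^2}\le Ca\sqrt n\,\sup_t\|\Gamma_t+P_t\|_{L^2}.$$
For small $c_0$ we can absorb the term containing $P$ on the right. Therefore
$$\|y-y^0\|_{L^2}\le C\sup_t\|P_t\|_{L^2}\le Cc_0\,a/\sqrt n.$$

Let $E_1$ be the set of paths in $E_0$ for which $\mathbb P_\sigma(|y-y^0|>ca/\sqrt n)\le1/4$. For small $c_0$, Markov's inequality gives $\mathbb P(E_1)\ge\mathbb P(E_0)/2$. A union bound over the three exceptional events proves the lemma. ∎

*Proof of Proposition 3.4.* Here $c,C$ may depend on $R_0,T$, but not on $G$ or the other lens parameters. We choose $G$ large and then $\tau_0$ small.

Let $\mathcal B$ be the ball of radius $v/2$ about $(v,0)$. Write $u_0=V_0$ and $\rho=\sqrt\tau/v\le1$. We may assume that $|u_0-(v,0)|\le v/4$, since otherwise $\mathcal R$ is empty. On $\mathcal R$ we have $\bar t\le4\tau/3$. In case (NL), equations (2.1) and (3.4) give $|w|\le\tau^2$ on $[0,2\tau]$.

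*Step 1: One term of the lens.* Suppose that a $C^1$ path crosses the strip supporting one term of (3.5). Assume that its velocity lies in $\mathcal B$ and is within $\delta v$ of some $u\in\mathcal B$. Put $m=u_2/u_1$ and $\nu=(-m,1)$.

Use the argument $s\in(-\frac12,\frac12)$ of $\chi$ as the integration variable. Along the path,
$$dt=\frac{1+O(\delta)}{\lambda u_1}\,ds,\qquad \lambda x_2=\phi+ms+O(\delta)$$
for some phase $\phi$. Integration by parts shows that
$$\int\begin{pmatrix}\chi''&i\chi'\\ i\chi'&-\chi\end{pmatrix}e^{ims}\,ds=-\hat\chi(m)\,\nu\nu^{\mathsf T},\qquad \hat\chi(m)=\int\chi(s)\cos(ms)\,ds\ge\tfrac12.$$
The contribution of this term to $\int\nabla F\,dt$ is therefore
$$\frac{a_\lambda}{u_1}\operatorname{Re}\Big[\zeta_{\lambda,j}e^{i\phi}\big(\hat\chi(m)\,\nu\nu^{\mathsf T}+O(\delta)\big)\Big]. \tag{3.11}$$
For a fixed path, the error matrix does not depend on the phases $\zeta$. Any complete or partial crossing contributes $O(a_\lambda/v)$. By (3.4),
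$$\frac{G^2}{2\tau^2}\le\sum_{\lambda,j}\Big(\frac{a_\lambda}v\Big)^2\le\frac{G^2}{\tau^2}. \tag{3.12}$$

*Step 2: Size of the integrated Hessian.* For a $C^1$ path $Y$, define
$$A^Y_t=\int_0^t\nabla F(Y_r)\,dr,\qquad O_Y=\tau^{-1/2}\sup_{t\le2\tau}|Y'_t-u_0|,\qquad \Xi_Y=\frac\tau G\sup_t\|A^Y_t\|.$$
In the last expression, the operator norm is induced by $[\cdot]_{u_0}$. The supremum is over $t\le2\tau$ up to the exit time of $Y'$ from $\mathcal B$.

Let $e_\parallel,e_\perp$ be unit vectors parallel and perpendicular to $u_0$. For every matrix $A$,
$$\|A\|\le C\big(|Ae_\perp|+\rho^{-1}|Ae_\parallel|\big).$$
Use (3.11) with $u=u_0$ and $\delta=\rho O_Y$, and note that $\nu\cdot e_\parallel=0$. Each completed crossing contributes at most $C(1+O_Y)a_\lambda/v$ to $A^Ye_\perp$ and to $\rho^{-1}A^Ye_\parallel$.

For fixed $Y$ and $z_*$, these contributions are independent and centered. Order them by their completion times, and apply Hoeffding's maximal inequality with (3.12). The incomplete crossings contribute at most $C\sum a_\lambda/(v\rho)\le C$. It follows that $\Xi_Y/(1+O_Y)$ is sub-Gaussian, with a uniform constant.

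Suppose now that $Y$ is free, independent of the lens, and starts within $\tau^3$ of $Z_0$. Then $O_Y$ is also sub-Gaussian, so $\mathbb Ee^{c\Xi_Y}\le C$. Lemma 2.1, with the lens included in $\mathcal G_0$, extends this bound with a smaller $c$ to the controlled paths $X+\mu\theta$ in case (NL).

In case (L), set $A=A^X$ and $\Xi=\Xi_X$. In case (NL), set
$$A=\int_0^1A^{X+\mu\theta}\,d\mu,\qquad \Xi=\int_0^1\Xi_{X+\mu\theta}\,d\mu.$$
In both cases $\theta''+2\theta'+\theta=A'\theta$. On $\mathcal R$, the velocities of all these paths stay in $\mathcal B$ until $\bar t$. Using Jensen's inequality, we conclude that
$$\sup_{t\le\bar t}\|A_t\|\le G\Xi/\tau\ \text{ on }\mathcal R,\qquad \mathbb Ee^{c\Xi}\le C. \tag{3.13}$$

*Step 3: Distortion.* Work on $\mathcal R$. Let $t_-$ and $t_+$ be the times at which $X^{(1)}$ reaches $z_*-v\tau/G^2$ and $z_*+2v\tau/G^2$. Then
$$t_-\ge\tau/5,\qquad t_+-t_-\le4\tau/G^2.$$
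For small $\tau_0$, $A'$ vanishes on $[0,\bar t]\setminus[t_-,t_+]$.

Put $n_t=[\theta_t]_{u_0}+\tau[\theta'_t]_{u_0}$. On each of $[0,t_-]$ and $[t_+,\bar t]$, this quantity changes by at most a constant factor in either direction. For $s,t\in[t_-,t_+]$, in either order, (2.2) and Grönwall's inequality give
$$\tau[\theta'_t]_{u_0}\le C(1+G\Xi)e^{8\Xi/G}\,n_s. \tag{3.14}$$
Integrating this bound and using (3.6) proves the inequality in (i), with
$$\mathcal K=C(1+O_X)^2(1+G\Xi)e^{8\Xi/G}.$$
For large $G$, (3.13) gives $\mathbb E[\mathcal K;\mathcal R]\le CG$.

*Step 4: Expansion.* Let $\eta=G^{-1/10}$, $b=\theta_{t_-}$ and $u=V_{t_-}$. Each of the following properties fails on a part of $\mathcal R$ of probability at most $C\eta$.

1. **$[b]_{u_0}\ge\eta\|w\|_0$.** Given the path $X^{(1)}$, the time $t_-$ has density at most $C/\tau$, because $z_*$ is uniform. Also $b=e^{-t_-}(\theta_0+t_-(\theta_0+\theta'_0))$. If $\tau[\theta_0+\theta'_0]_{u_0}\ge\|w\|_0/10$, the bad values of $t_-$ lie in an interval of length $C\eta\tau$. Otherwise there are none.

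2. **$|b\wedge u|\ge\eta\sqrt\tau\,|b|$.** Given $X^{(1)}$ and $z_*$, the vector $b$ is fixed and $u_2$ is Gaussian with variance at least $c\tau$. This proves the claim when $|b_1|\ge|b|/2$. Otherwise $|b\wedge u|\ge v|b|/2$ on $\mathcal R$.

3. **$O_X\le1/\eta$ and $\Xi\le1/\eta$.** This follows from Markov's inequality.

4. **$|V_t-u|\le\sqrt{\tau/G}$ on $[t_-,t_+]$.** Apply the strong Markov property at $t_-$. Over a time $4\tau/G^2$, the expected oscillation of $V$ is at most $C\sqrt\tau/G$.

Condition on $X$ and $z_*$ satisfying these properties, apart from the bound on $\Xi$. Apply (3.11) with this $u$ and with $\delta=\rho G^{-1/2}$. By (3.6) and the first three properties,
$$|\nu\cdot b|=\frac{|b\wedge u|}{u_1}\ge c\eta[b]_u\ge c\eta^3\|w\|_0,\qquad \delta|b|\le CG^{-1/2}\eta^{-1}|\nu\cdot b|.$$
The second bound makes the error in (3.11) small relative to the main term. Moreover $|\nu\wedge u_0|\asymp v$.

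It follows that $(A^X_{t_+}b)\wedge u_0/v$ is a sum of independent variables $\operatorname{Re}(\zeta_{\lambda,j}c_{\lambda,j})$ with
$$|c_{\lambda,j}|\asymp(a_\lambda/v)\,|\nu\cdot b|.$$
By (3.12), its standard deviation is $\asymp G|\nu\cdot b|/\tau$. Each term is at most $C\eta$ times this standard deviation. The Berry–Esseen theorem therefore gives, except with probability $C\eta$,
$$\tau[A^X_{t_+}b]_{u_0}\ge cG\eta^4\|w\|_0. \tag{3.15}$$

Now impose $\Xi\le1/\eta$ as well. Equations (2.2) and (3.14) give
$$\big[\tau\theta'_{t_+}-\tau A_{t_+}b\big]_{u_0}\le C\eta^{-2}\|w\|_0,\qquad \sup_{[t_-,t_+]}[\theta]_{u_0}\le C\|w\|_0.$$
In case (L) we have $A=A^X$. In case (NL), the bounds $|\nabla^2F|\le C\tau^3\Lambda^2$ and $\|w\|_0\le\Lambda^{-2}$, together with (3.6), give $\|A_{t_+}-A^X_{t_+}\|\le C\tau^3$. Hence, in both cases,
$$n_{t_+}\ge\big(cG\eta^4-C\eta^{-2}\big)\|w\|_0\ge cG^{3/5}\|w\|_0.$$

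Passing to time $\bar t$ and changing norms loses at most a factor $C/\eta$. Thus $\|w\|_{\bar t}\ge cG^{1/2}\|w\|_0$ on $\mathcal R$, outside an event of probability $CG^{-1/10}$. On the exceptional event we use (i). Hölder's inequality gives
$$\mathbb E\Big[\Big(\frac{\|w\|_{\bar t}}{\|w\|_0}\Big)^{-1/20};\mathcal R\Big]\le CG^{-1/40}+(CG)^{1/20}\big(CG^{-1/10}\big)^{19/20}.$$
The right side is at most $1/2$ for large $G$. This proves (ii). ∎

### 3.4. Proof of the upper bounds and of Corollary 1.3

We apply Proposition 3.2 to the solution $Z$ and the scheme $\hat Z$. Let $\hat b_t=F(Y_k)$ on $[kh,(k+1)h)$. Then
$$R_t=\int_0^t\big(\hat b_r-F(\hat X_r)\big)\,dr.$$

By (2.1), $\|\hat Z_t\|_{L^2}\le C\sqrt d$. Let $X^k$ be the position of the free process started from $\hat Z_{kh}$ and driven by $W$. During step $k$, each of $Y_k$, $X^k_t$ and $\hat X_t$ is within $C\sqrt d\,h$ of $\hat X_{kh}$ in $L^2$. Since $\omega(r)\le(1+r/s)\omega(s)$, we obtain
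$$\|F(Y_k)-F(X^k_t)\|_{L^2}+\|F(Y_k)-F(\hat X_t)\|_{L^2}\le C\omega(\sqrt d/N). \tag{3.16}$$

By the definition of $Y_k$, the variables
$$\int_{kh}^{(k+1)h}\big(F(Y_k)-F(X^k_t)\big)\,dt$$
are martingale differences for the filtration generated by the successive steps. Also $|\hat X_t-X^k_t|\le h^2/2$. Doob's inequality and (3.16) control $R$ at the grid points. The largest oscillation of $R$ within a step is bounded by the square root of the sum of the squared oscillations, to which (3.16) applies again. For $\alpha\ge1/2$, we get
$$\Big\|\sup_{t\le T}|R_t|\Big\|_{L^2}\le CN^{-1/2}\omega(\sqrt d/N)+C\omega(N^{-2})\le CN^{-1/2}\omega(\sqrt d/N). \tag{3.17}$$

For $\beta=0$, take $\varepsilon=N^{-4}$ in Proposition 3.2(i). If $\alpha>1/2$, then $D_\varepsilon\le C$, which proves the upper bound in (a). If $\alpha=1/2$, then $D_\varepsilon=2+4\log N$, which proves the upper bound in (b).

For (c), it suffices to treat $\beta=1$, since the classes increase with $\beta$. By (3.17) and Proposition 3.2(ii), $\hat Z_T-Z_T\to0$ in probability, uniformly over the class. Since $|\hat Z_T-Z_T|\le2T$, the convergence also holds in $L^2$. This completes the proof of Theorem 1.2. ∎

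Estimate (3.16) holds for every $\alpha>0$. By Girsanov's theorem, the relative entropy of the law of $\hat Z$ with respect to that of $Z$ is at most
$$\frac18\,\mathbb E\int_0^T|\hat b_t-F(\hat X_t)|^2\,dt\le C\omega(\sqrt d/N)^2.$$
Pinsker's inequality then gives Remark 1.4(ii).

*Proof of Corollary 1.3.* Let $\beta\le1$. Two solutions with the same noise have $R=0$, so Proposition 3.2(ii) shows that they coincide.

Let $\beta>1$. Use Case (III) with $M=1$, drawing the lenses of all blocks at the outset. By (3.9) and the reverse Fatou lemma, there is a realization of the lenses for which
$$\mathbb P\big(|Z_T(U_1)-Z_T(U_0)|\ge\delta\big)\ge c_1/2$$
along a sequence $K\to\infty$. Fix this realization. The nonlinear forces of $U_0$ and $U_1$ converge uniformly to the same gradient field $F$, which satisfies (1.3) by (3.7).

The triples $(Z(U_0),Z(U_1),W)$ are tight in the space of continuous paths. In any limit in law, $W$ is a Brownian motion for the joint filtration, and both processes solve (1.1) with force $-x+F(x)$. By the portmanteau theorem, they differ at time $T$ by at least $\delta$ with probability at least $c_1/2$. Pathwise uniqueness therefore fails. ∎
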